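# The Exact Rate of Unlabeled Sample Compression for Joins of Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every finite concept class, we determine the asymptotic size of the smallest unlabeled sample compression scheme for the join of $n$ copies of the class. If the class has VC dimension $d$ and fewer than $4^d$ concepts, this size is exactly $dn$ for all large $n$, even when a single copy cannot be compressed to $d$ points. This refutes a conjecture of Pálvölgyi and Tardos. We also answer their question about joins with a cube: every finite class can be compressed to its VC dimension after enough unconstrained points are added to it.

## 1 Introduction

A sample compression scheme explains a labeled sample by a few of its own points (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995). How few suffice for a class of VC dimension $d$ is a long-standing question in learning theory. The first bound depending only on $d$ was exponential (Moran and Yehudayoff, 2016), and it was recently reduced to $O(d^2\log^2 d)$ (Cai et al., 2026).

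Those bounds allow the scheme to keep labels and auxiliary bits. Our subject is the exact size of *unlabeled* schemes, which keep a set of points and nothing else. The least size $\mathrm{UCS}(F)$ of such a scheme for a class $F$ is at least $\mathrm{VC}(F)$, and Kuzmin and Warmuth (2007) conjectured equality. Equality holds for maximum classes (Chalopin et al., 2022). However, Pálvölgyi and Tardos (2020) showed that Warmuth's class $C_5$, which has ten concepts on five points, satisfies $\mathrm{VC}(C_5)=2$ and $\mathrm{UCS}(C_5)=3$.

They proposed to amplify this gap by *joins*: the class $F*G$ labels one domain by a concept of $F$ and a disjoint domain by a concept of $G$. Under joins, $\mathrm{VC}$ is additive and $\mathrm{UCS}$ is subadditive. Their scheme of size 11 for five copies of $C_5$ therefore gives

$$2\;\le\;\lim_{n\to\infty}\frac{\mathrm{UCS}(C_5^{*n})}{n}\;\le\;\frac{11}{5}. \tag{1}$$

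They conjectured that the first inequality is strict (their Conjecture 10). We know of no later improvement to either side of (1). They also asked how $\mathrm{UCS}(F^{*n})$ behaves for general $F$, and whether it is always true that

$$\mathrm{UCS}(F*G)\;\ge\;\mathrm{UCS}(F)+\mathrm{UCS}(G)-1. \tag{2}$$

Finally, writing $P(k)$ for the class of all functions on $k$ points, they asked whether every $F$ admits a $k$ with

$$\mathrm{UCS}(F*P(k))\;=\;\mathrm{VC}(F)+k. \tag{3}$$

Our main result (Section 2) is a formula for $\lim \mathrm{UCS}(F^{*n})/n$ in terms of a one-parameter linear program on a single copy of $F$. Its proof shows that large joins eliminate the gap of $C_5$ entirely: $\mathrm{UCS}(C_5^{*n})=2n$ for all large $n$. Hence the conjecture and (2) are both false. We then prove (3) for every $F$ and every $k\ge 10\,\mathrm{UCS}(F)$ (Section 3).

Several earlier ideas enter the proofs. The small schemes of Pálvölgyi and Tardos already let one factor of a join signal how another is decoded. Hanneke and Kontorovich (2018) read bits from the identities of the retained points in order to prove a statistical lower bound. Coding under constraints known only to the encoder goes back to Kuznetsov and Tsybakov (1974) and Gel'fand and Pinsker (1980). Taking powers of a linear program and rounding it at random is classical for covering problems (McEliece and Posner, 1971; Lovász, 1975). The obstacle in our setting is that shattered samples use every one of their subsets, so they tolerate no rounding loss at all.

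## 2 Joins of Identical Classes

Let $X$ be a set of $m\ge1$ points and let $F\subseteq\{0,1\}^X$ be nonempty. A *sample* of $F$ is a pair $z=(S,y)$, where $S\subseteq X$ and $y$ is the restriction to $S$ of a member of $F$. We write $|y|$ for the number of ones of $y$. A function $h:X\to\{0,1\}$ *fits* $z$ if $h|_S=y$.

An *unlabeled compression scheme of size $K$* is a reconstruction function $\rho:2^X\to\{0,1\}^X$ with the following property: every sample $(S,y)$ is fitted by $\rho(T)$ for some $T\subseteq S$ with $|T|\le K$. The least such $K$ is $\mathrm{UCS}(F)$. Keeping the points labeled 1 gives $\mathrm{UCS}(F)\le m$. A shattered set has as many labelings as subsets, which gives $\mathrm{UCS}(F)\ge\mathrm{VC}(F)$.

The $n$-fold join $F^{*n}$ has domain $X\times[n]$. Its samples are the tuples $z=(z_1,\dots,z_n)$ of samples $z_i=(S_i,y_i)$ of $F$. We likewise write subsets of the domain as $T=(T_1,\dots,T_n)$.

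A *randomized reconstruction function* $q$ assigns to every $T\subseteq X$ a probability distribution on $\{0,1\}^X$. Let $q(z\mid T)$ be the probability that a function drawn from this distribution fits $z$. For $0<\lambda\le1$, define

$$W_q(z,\lambda)=\sum_{T\subseteq S}\lambda^{|T|}\,q(z\mid T),\qquad v_F(\lambda)=\max_q\,\min_z\,W_q(z,\lambda),$$

where $z=(S,y)$ ranges over the samples of $F$. For fixed $\lambda$, this is the value of a linear program. The empty sample has $W_q=1$, and a uniformly random output gives $W_q(z,\lambda)=((1+\lambda)/2)^{|S|}$. Hence $0<v_F(\lambda)\le 1$ and $v_F(1)=1$. Now define

$$\tau(F)=\sup_{0<\lambda<1}\frac{\log v_F(\lambda)}{\log\lambda}.$$

Equivalently, $\tau(F)$ is the least $r$ such that $v_F(\lambda)\ge\lambda^r$ for all $\lambda\in(0,1]$. This number and the VC dimension together determine the rate of compression for large joins.

**Theorem 1.** *For every finite class $F$,*

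$$\lim_{n\to\infty}\frac{\mathrm{UCS}(F^{*n})}{n}=\max\{\mathrm{VC}(F),\,\tau(F)\}.$$

*Moreover, if $\tau(F)<\mathrm{VC}(F)$, then $\mathrm{UCS}(F^{*n})=n\,\mathrm{VC}(F)$ for all sufficiently large $n$.*

The condition in the second statement can often be checked by counting concepts.

**Theorem 2.** *Every finite class $F$ has $\tau(F)\le\frac12\log_2|F|$. Consequently, if $|F|<4^{\mathrm{VC}(F)}$, then $\mathrm{UCS}(F^{*n})=n\,\mathrm{VC}(F)$ for all sufficiently large $n$.*

The class $C_5$ consists of the cyclic shifts of $10010$ and $10011$. Pálvölgyi and Tardos also study an extension $W_6$ of it to six points. Both classes have ten concepts, VC dimension 2, and $\mathrm{UCS}=3$. Since $10<4^2$, we obtain the following.

**Corollary 3.** *For all sufficiently large $n$,*

$$\mathrm{UCS}(C_5^{*n})=\mathrm{UCS}(W_6^{*n})=2n.$$

*Furthermore, (2) fails for $G=C_5$ and some $F=C_5^{*n}$.*

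Indeed, if (2) held for all these pairs, induction from $\mathrm{UCS}(C_5)=3$ would give $\mathrm{UCS}(C_5^{*n})\ge 2n+1$ for every $n$.

We turn to the proofs of the two theorems.

**Proof of Theorem 1.** Write $d=\mathrm{VC}(F)$ and $\tau=\tau(F)$. We first show that

$$v_{F*G}(\lambda)=v_F(\lambda)\,v_G(\lambda). \tag{4}$$

Running two randomized reconstruction functions independently on the two domains multiplies their values of $W$. This proves "$\ge$". By the minimax theorem,

$$v_F(\lambda)=\min_\mu\;\sum_{T\subseteq X}\lambda^{|T|}\max_{h}\;\mu\big(\{(S,y): T\subseteq S,\ h|_S=y\}\big),$$

where $\mu$ ranges over probability distributions on the samples of $F$. For a product distribution on the samples of $F*G$, both the maximum and the sum factor. This proves "$\le$".

A scheme of size $K$ witnesses $v_F(\lambda)\ge\lambda^K$, so $0\le\tau\le\mathrm{UCS}(F)\le m$. Applying this to $F^{*n}$ and using (4) gives $\mathrm{UCS}(F^{*n})\ge\tau n$. Also $\mathrm{UCS}(F^{*n})\ge\mathrm{VC}(F^{*n})=dn$. This proves the lower bound.

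If $d=0$, then $F$ is a single function and all the quantities vanish. So let $d\ge1$, and fix a real number $r$ with $r\ge d$ and $r>\tau$. Both statements of the theorem follow once we show that

$$\mathrm{UCS}(F^{*n})\le rn\quad\text{for all large } n. \tag{5}$$

The scheme combines a deterministic rule with a random one. The deterministic rule essentially keeps the points labeled 1. It serves every sample except some with very many ones, and it leaves a dense supply of sets unused. We reconstruct from the unused sets at random, and show that each remaining sample is served by exponentially many of them in expectation. Steps 1 and 2 construct the distributions for the random rule, Step 3 constructs the deterministic rule, and Step 4 combines them.

*Step 1: small sets carry almost enough weight.* We claim that for every $\varepsilon>0$ and all large $n$, there is a randomized reconstruction function $q_n$ for $F^{*n}$ such that every sample $z=(S,y)$ of $F^{*n}$ has

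$$\sum_{T\subseteq S,\ |T|\le(\tau+\varepsilon)n} q_n(z\mid T)\;\ge\;e^{-\varepsilon n}. \tag{6}$$

Let $\delta=\varepsilon/(2m)$ and $\lambda_\ell=e^{-\ell\delta}$ for $\ell=0,1,\dots$. For each $\ell$, choose $q^{(\ell)}$ with $W_{q^{(\ell)}}(z,\lambda_\ell)\ge\lambda_\ell^\tau$ for all samples $z$ of $F$. For such a sample, define a probability distribution on the subsets of $S$ by

$$\pi_\ell^z(T)=\frac{\lambda_\ell^{|T|}\,q^{(\ell)}(z\mid T)}{W_{q^{(\ell)}}(z,\lambda_\ell)}.$$

Then

$$q^{(\ell)}(z\mid T)\;\ge\;e^{\ell\delta(|T|-\tau)}\,\pi_\ell^z(T). \tag{7}$$

The left side is at most 1, so $\pi_\ell^z(T)\to0$ as $\ell\to\infty$ whenever $|T|>\tau$. Since $F$ has finitely many samples, we can fix $J\ge1$ such that the mean of $|T|$ under $\pi_J^z$ is at most $\tau+\varepsilon/2$ for all $z$.

Start from $a=(0,\dots,0)\in\mathbb Z^n$ and increase the entries by 1, one at a time and in cyclic order, until reaching $(J,\dots,J)$. This produces $Jn+1$ vectors, and within each vector the entries differ by at most 1. For each vector $a$, let $q^a$ apply $q^{(a_i)}$ to copy $i$, independently across the copies. Let $q_n$ be the average of the $q^a$.

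Fix a sample $z$ of $F^{*n}$. Let $\pi^a$ be the product of the distributions $\pi_{a_i}^{z_i}$, and let $s(a)$ be the mean of $|T|$ under $\pi^a$. The variance of $|T|$ is at most $m^2n$, and $s(a)$ changes by at most $m$ from one vector to the next. Take the first vector $a$ with $s(a)\le(\tau+\varepsilon/2)n$, which exists by the choice of $J$.

If $a=0$, then (7) gives $q^a(z\mid T)\ge\pi^a(T)$ for all $T\subseteq S$. By Chebyshev's inequality, the sets with $|T|\le(\tau+\varepsilon)n$ have $\pi^a$-probability at least $1/2$ for large $n$.

If $a\neq0$, then also $s(a)>(\tau+\varepsilon/2)n-m$. By Chebyshev's inequality, the sets with $\tau n\le|T|\le(\tau+\varepsilon)n$ have $\pi^a$-probability at least $1/2$ for large $n$. For such a set, putting $\ell=\min_i a_i$,

$$\sum_i a_i(|T_i|-\tau)=\ell\,(|T|-\tau n)+\sum_i(a_i-\ell)(|T_i|-\tau)\;\ge\;-mn.$$

Thus (7) gives $q^a(z\mid T)\ge e^{-\varepsilon n/2}\pi^a(T)$.

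In both cases, the left side of (6) is at least $e^{-\varepsilon n/2}/(2Jn+2)$. This exceeds $e^{-\varepsilon n}$ for large $n$. None of the thresholds on $n$ depends on $z$, so (6) is proved.

*Step 2: samples with many ones have surplus weight.* We claim that there are $\eta>0$ and a randomized reconstruction function $q^\circ$ for $F$ such that every sample $z=(S,y)$ of $F$ has

$$W_{q^\circ}(z,1)\;\ge\;\exp\big\{\eta\,(|y|-2d/3)\big\}. \tag{8}$$

Consider first a sample $z=(S,y)$ for which $S$ is not shattered. Choose a labeling $p$ of $S$ that $F$ does not realize. Let $g$ equal $1-p$ on $S$ and $0$ elsewhere. Define $\rho_z(T)=g\oplus\mathbf 1_T$ for $T\ne S$, and let $\rho_z(S)$ be any function that fits $z$.

For an arbitrary sample $z'=(S',y')$, let $T'=\{x\in S':y'(x)\ne g(x)\}$. We have $T'\neq S$, since otherwise $y'|_S=p$. Hence $\rho_z(T')$ fits $z'$. When $z'=z$, the set $S$ is a second subset whose reconstruction fits.

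Let $\bar q$ be the average of all the $\rho_z$ together with the uniformly random reconstruction. Then $W_{\bar q}(z,1)\ge1$ for every sample, and the inequality is strict whenever $S$ is not shattered.

Next, let $\tilde q_\eta$ ignore $T$ and output independent bits, each equal to 1 with probability $(1+\eta)/2$. As $\eta\to0$,

$$W_{\tilde q_\eta}(z,1)=(1+\eta)^{|y|}(1-\eta)^{|S|-|y|}=1+\eta\,(2|y|-|S|)+O(\eta^2).$$

Put $q^\circ=(\bar q+\tilde q_\eta)/2$. If $S$ is not shattered, the left side of (8) tends to a limit greater than 1 as $\eta\to0$, while the right side tends to 1. If $S$ is shattered, then $|S|\le d$, so the left side is at least $1+\eta(|y|-d/2)-O(\eta^2)$. This exceeds the right side by at least $\eta d/6-O(\eta^2)$. There are finitely many samples, so one sufficiently small $\eta$ works for all of them.

*Step 3: a deterministic rule that leaves sets unused.* Fix an integer $B$ with

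$$\frac{2m}{B}\le\min\Big\{\frac16,\ \frac{r-\tau}{3}\Big\},$$

and put $M=B2^m+1$ and $D=BM+m$. For $n\ge B$, divide the $n$ copies as evenly as possible into $B$ *blocks*. Block $j$ has $n_j$ copies, where $n/(2B)\le n_j\le 2n/B$. In particular, it has at most $2mn/B\le n/6$ points.

Identify the pairs $(j,g)\in[B]\times\{0,1\}^X$ with the nonzero residues modulo $M$. The *residue* of a set $T\subseteq X\times[n]$ in a block is the number of its points in that block, modulo $M$. Say that $T$ *activates* $(j,g)$ if, among the blocks other than $j$, exactly two have nonzero residue, and both of these residues equal $(j,g)$.

Whether $T$ activates $(j,g)$ does not depend on the part of $T$ in block $j$. Also, $T$ activates at most one pair. To see this, suppose it activates both $(j,g)$ and $(j',g')$. At least one of the two blocks witnessing the first activation differs from $j'$. Its residue $(j,g)$ is nonzero, and so must equal $(j',g')$.

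Let $g^{[j]}$ be the function that equals $g$ on every copy in block $j$ and $0$ elsewhere. Define

$$\varphi(T)=\begin{cases}\mathbf 1_T\oplus g^{[j]}&\text{if $T$ activates $(j,g)$,}\\ \mathbf 1_T&\text{if $T$ activates no pair.}\end{cases}$$

(In the language of unique sink orientations, this reorients disjoint subcubes, as in Schurr and Szabó (2004). We verify directly the properties we need.) Call $T$ *free* if the labeling $\varphi(T)|_T$ is not realized by $F^{*n}$. We need two facts.

**(a)** *Every sample $(S,y)$ of $F^{*n}$ is fitted by $\varphi(T)$ for some $T\subseteq S$ that is not free and that coincides with $Y=y^{-1}(1)$ outside one block.*

If $Y$ activates no pair, take $T=Y$. If $Y$ activates $(j,g)$, take $T=\{x\in S:y(x)\ne g^{[j]}(x)\}$. This set coincides with $Y$ outside block $j$, so it also activates $(j,g)$. In both cases $\varphi(T)|_S=y$. Then $\varphi(T)|_T=y|_T$ is realized, so $T$ is not free. We call $T$ the *default set* of the sample.

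**(b)** *For large $n$, if $S\subseteq X\times[n]$ has $|S|>dn$, then for every $T\subseteq S$ there is a free set $T'\subseteq S$ with $|T\triangle T'|\le D$.*

Some copy $i$ has $|S_i|>d$. Choose a labeling $p$ of $S_i$ that $F$ does not realize, and choose $g\in\{0,1\}^X$ equal to $1-p$ on $S_i$. Let $j$ be the block containing copy $i$. At least two blocks other than $j$ contain $2M$ or more points of $S$. Otherwise we would have $|S|\le n/3+2MB<dn$ for large $n$.

We modify $T$ as follows. In two such blocks, make the residue equal to $(j,g)$. This takes fewer than $M$ changes in each: delete points if $T$ has at least $M$ points there, and otherwise add points of $S$. In every remaining block except $j$, delete fewer than $M$ points to make the residue zero. Finally, replace $T_i$ by $S_i$.

The resulting set $T'\subseteq S$ differs from $T$ in at most $D$ points. It activates $(j,g)$, so $\varphi(T')$ equals $1\oplus g=p$ on $T'_i=S_i$. Hence $T'$ is free.

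*Step 4: assigning the free sets.* Call a sample of $F^{*n}$ *heavy* if its default set has more than $rn$ points. Since $r\ge d$, fact (a) shows that a heavy sample $z=(S,y)$ has

$$|S|>dn\qquad\text{and}\qquad |y|>dn-n/6\ge 5dn/6.$$

Therefore some block $j$ contains at least $5dn_j/6$ of its ones. For this block, (8) gives

$$\prod_{i\in\text{block }j}W_{q^\circ}(z_i,1)\;\ge\;e^{\eta d n_j/6}\;\ge\;e^{\eta n/(12B)}. \tag{9}$$

Apply Step 1 with $\varepsilon=\min\{(r-\tau)/3,\ \eta/(24B)\}$. Define a randomized reconstruction function $Q$ for $F^{*n}$ as follows. It picks $j\in[B]$ uniformly, applies $q^\circ$ independently to each copy in block $j$, and independently applies $q_{n-n_j}$ to the other copies. Note that $n-n_j\ge n/2$, so (6) applies to those copies for large $n$.

Consider a set that is arbitrary in block $j$ and has at most $(\tau+\varepsilon)n$ points outside it. Its size is at most $rn-(r-\tau)n/3$, which is at most $rn-D$ for large $n$. Multiplying (6) by (9), we find that every heavy sample has

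$$\sum_{T\subseteq S,\ |T|\le rn-D}Q(z\mid T)\;\ge\;\frac1B\,e^{\eta n/(24B)}. \tag{10}$$

We now move this weight onto the free sets. Every subset $T'$ of the domain has the same number $V\le(mn+1)^D$ of subsets $T$ with $|T\triangle T'|\le D$. Let $Q'(\cdot\mid T')$ be the average of $Q(\cdot\mid T)$ over these $V$ sets. By (b), each $T$ in (10) lies within distance $D$ of a free subset of $S$, and that subset has at most $rn$ points. Consequently, every heavy sample has

$$\sum_{\substack{T'\subseteq S\text{ free}\\ |T'|\le rn}}Q'(z\mid T')\;\ge\;\frac{e^{\eta n/(24B)}}{B\,(mn+1)^D}\;\ge\;2mn \tag{11}$$

for large $n$, because $\eta$, $B$ and $D$ do not depend on $n$.

Define $\rho(T)=\varphi(T)$ when $T$ is not free. For each free $T$, draw $\rho(T)$ from $Q'(\cdot\mid T)$, independently of the other sets. Every sample that is not heavy is served by its default set, whatever the random choices are.

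For a heavy sample, independence and (11) bound by $e^{-2mn}$ the probability that no free subset of $S$ of size at most $rn$ has a fitting reconstruction. There are at most $3^{mn}$ samples, and $3^{mn}e^{-2mn}<1$. Hence some outcome $\rho$ is a deterministic unlabeled scheme of size at most $rn$. This proves (5). ∎

**Proof of Theorem 2.** Let $b=\log_2|F|$. Let $q$ ignore $T$ and output, with probability $1/2$ each, a uniformly random member of $F$ or a uniformly random function on $X$. For a sample $z=(S,y)$, put $t=\min\{|S|,b\}$. Then $q(z\mid T)\ge2^{-t-1}$ for all $T$, so

$$W_q(z,\lambda)\;\ge\;(1+\lambda)^{|S|}\,2^{-t-1}\;\ge\;\frac12\Big(\frac{1+\lambda}{2}\Big)^{t}\;\ge\;\frac12\Big(\frac{1+\lambda}{2}\Big)^{b}\;\ge\;\frac12\,\lambda^{b/2}.$$

The last step uses $(1+\lambda)/2\ge\sqrt\lambda$. Now apply this bound to $F^{*n}$, which has $2^{bn}$ concepts. By (4), we get $v_F(\lambda)^n\ge\frac12\lambda^{bn/2}$. Taking $n$-th roots and letting $n\to\infty$ yields $v_F(\lambda)\ge\lambda^{b/2}$, that is, $\tau(F)\le b/2$. The second statement now follows from Theorem 1. ∎

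Theorem 1 reduces the question of whether $\mathrm{UCS}(F^{*n})=(1+o(1))\,n\,\mathrm{VC}(F)$ to the inequality $\tau(F)\le\mathrm{VC}(F)$. We do not decide whether every class satisfies this inequality.

For *partial* concept classes, the term $\tau$ cannot be dropped. Theorem 1 holds for them with the same proof, which uses only that the samples are closed under restriction. Take $\lambda=1/m$ and an optimal $q$, and mix the distributions $q(\cdot\mid T)$ with weights $\lambda^{|T|}/(1+\lambda)^m$. The mixture fits each sample with probability at least $m^{-\tau}/e$. By a union bound, some $O(m^{\tau+1})$ functions then fit all the samples between them. Alon et al. (2021) give partial classes of VC dimension 1 on $m$ points for which this takes $m^{(\log m)^{1-o(1)}}$ functions. For those classes, $\tau$ is unbounded.

## 3 Joins with a Cube

In Section 2, the copies of $F$ supplied one another with room for signals. A cube can supply this room to a single copy of any class. Pálvölgyi and Tardos (2020) showed that $\mathrm{UCS}(W_6*P(1))=3$, which is an instance of (3). We prove (3) in general, with a bound on $k$ that does not involve the size of the domain. Throughout, $P(k)$ is the class of all functions on $[k]$, taken disjoint from $X$.

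**Theorem 4.** *For every finite class $F$ and every integer $k\ge10\,\mathrm{UCS}(F)$,*

$$\mathrm{UCS}(F*P(k))=\mathrm{VC}(F)+k.$$

A scheme for $F*P(k)$ restricts to a scheme for $F$. Hence (3) requires $\mathrm{VC}(F)+k\ge\mathrm{UCS}(F)$. Together with $\mathrm{VC}(F)\le\mathrm{UCS}(F)$, this determines up to a constant factor the dimension at which the gap closes.

**Corollary 5.** *Let $k_0(F)$ be the least $k\ge0$ for which (3) holds. Then*

$$\mathrm{UCS}(F)\;\le\;\mathrm{VC}(F)+k_0(F)\;\le\;11\,\mathrm{UCS}(F).$$

**Proof of Theorem 4.** Write $d=\mathrm{VC}(F)$ and $u=\mathrm{UCS}(F)$. Since $\mathrm{VC}(F*P(k))=d+k$, only the upper bound needs proof. If $u=0$, then $F$ is a single function, and it suffices to keep the ones in the cube. So assume $u\ge1$. Fix a scheme $\rho_*$ of size $u$ for $F$ and a linear order on $X$. We write the elements of a set $T\subseteq X$ as $t_1<t_2<\cdots$.

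As before, we use a default rule, and we send the samples on which it is too costly to sets that it never uses. This time the points kept in the cube choose the default rule for $F$, and no randomness is needed.

For each $p\in\{0,1\}^{d+1}$, define a reconstruction function $\rho_p$ on $X$. Given $T$ and $x$, let $i=1+|\{t\in T:t<x\}|$, and set

$$\rho_p(T)(x)=\begin{cases}p_i&\text{if } i\le d+1\text{ and }x\in T,\\ 1-p_i&\text{if } i\le d+1\text{ and }x\notin T,\\ \rho_*\big(T\setminus\{t_1,\dots,t_{d+1}\}\big)(x)&\text{if } i>d+1.\end{cases}$$

To compress a sample of $F$ for $\rho_p$, scan it in increasing order. Keep the first point labeled $p_1$, then the next point labeled $p_2$, and so on, until $d+1$ points are kept or the sample ends. If $d+1$ points are kept, compress the part of the sample after the last of them with $\rho_*$, and add the resulting points.

Call the set obtained the *$p$-compression* of the sample. It has at most $d+1+u$ points, and its image under $\rho_p$ fits the sample.

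Call $T$ *$p$-free* if $|T|\ge d+1$ and no member of $F$ takes the values $p$ on $(t_1,\dots,t_{d+1})$. A $p$-compression is never $p$-free. On the other hand, every set of at least $d+1$ points is $p$-free for some $p$, because its first $d+1$ points are not shattered.

A *message* is a triple $(Z,p,I)$, where $Z\subseteq[k]$ has $|Z|\le u$, $p\in\{0,1\}^{d+1}$, and $I\subseteq[d+1]$. Since $d+1\le2u$, the number of messages is at most

$$(ek/u)^u\,4^{d+1}\;\le\;2^{\,u(\log_2(ek/u)+4)}\;\le\;2^{k-u}.$$

The last step uses $\log_2(e\kappa)+4\le\kappa-1$ for $\kappa\ge10$. For each message, at least $2^{k-u}$ subsets of $[k]\setminus Z$ have size at most $k-u$. We can therefore greedily assign to the messages pairwise distinct sets

$$A(Z,p,I)\subseteq[k]\setminus Z,\qquad |A(Z,p,I)|\le k-u.$$

For $A\subseteq[k]$, let $p(A)=p$ if $A=A(Z,p,I)$ for some message. Otherwise let $p(A)$ be the all-zero vector.

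We reconstruct from $T\cup A$, where $T\subseteq X$ and $A\subseteq[k]$, by two rules.

1. If $A=A(Z,p,I)$ and $T$ is $p$-free, output $\rho_*(T\setminus\{t_i:i\in I\})$ on $X$ and $\mathbf 1_{[k]\setminus Z}$ on $[k]$.
2. Otherwise, output $\rho_{p(A)}(T)$ on $X$ and $\mathbf 1_A$ on $[k]$.

Now take a sample of $F*P(k)$. Let $(S,y)$ be its part in $X$, and let $Y\subseteq[k]$ be the set of its cube points labeled 1. Let $T$ be the $p(Y)$-compression of $(S,y)$. This set is not $p(Y)$-free, so Rule 2 applies to $T\cup Y$, and the output fits the sample. If $|T|+|Y|\le d+k$, we are done.

Otherwise $|T|+|Y|\ge d+k+1$. Since $|Y|\le k$ and $|T|\le d+1+u$, it follows that

$$|S|\ge|T|\ge d+1\qquad\text{and}\qquad|Y|\ge k-u.$$

Put $Z=[k]\setminus Y$, so that $|Z|\le u$. Choose $T_*\subseteq S$ with $|T_*|\le u$ such that $\rho_*(T_*)$ fits $(S,y)$. If $|T_*|\ge d+1$, let $T'=T_*$. Otherwise, enlarge $T_*$ to a set $T'\subseteq S$ of exactly $d+1$ points. Let $I\subseteq[d+1]$ list the positions in $T'$ of the added points, and choose $p$ so that $T'$ is $p$-free.

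The set $A=A(Z,p,I)$ lies in $Y$, so $T'\cup A$ consists of sample points. Rule 1 applies to it and outputs $\rho_*(T_*)$ on $X$ and $\mathbf 1_Y$ on $[k]$, which fits the sample. Finally, since $u\ge1$,

$$|T'|+|A|\;\le\;\max\{u,\,d+1\}+k-u\;\le\;d+k.$$

This completes the proof. ∎
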